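# Certifiable LLM Evaluation without a Given Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a benchmark into groups of similar prompts can sharply reduce the number of model calls needed to certify a score. The guarantee of Wang, Chen, Li and Xu for this strategy assumes that a "benign" partition is supplied in advance. We remove this assumption and determine the price of doing so. For any family of partitions, one algorithm matches, up to a universal constant, the Neyman cost of the best partition in the family, plus $O(\sqrt{L(L+d)}/\epsilon)$ evaluations. Here $\epsilon$ is the error level, $L$ is of order $\ln(1/\delta)$ for failure probability $\delta$, and $d$ is the VC dimension of the unions of cells. This additive term is optimal for every family, until it reaches the cost of plain sampling. Even for a single partition, the result improves the earlier bound. When the benchmark is the average within-cell variance, we show that the optimal price for small $\epsilon$ is governed by a second parameter, the star rank, which is at most $d$.

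## 1 Introduction

Evaluating a large language model (LLM) is expensive, and a reported score is useful only if its error is controlled. Plain sampling needs order $\ln(1/\delta)/\epsilon^2$ test points to reach error $\epsilon$ with confidence $1-\delta$. Wang, Chen, Li and Xu [1] showed that partitioning the test set can reduce this cost. Given a benign partition into $K$ cells with loss variances $v_1,\dots,v_K$, their Theorem 5.2 reduces it by the factor

$$\rho=O\Big(\ln(K+1)\sum_{k=1}^K\max\{v_k,\epsilon^{2/3}\}\Big).\tag{1}$$

This guarantee has two limitations. First, a good partition depends on the model under test, so it must usually be learned from paid evaluations. The algorithm in [1] learns one by a nearest-neighbor rule, but the theorem does not cover this step, and coverage can be lost [2]. Second, (1) has no matching lower bound. We therefore ask:

(Q1) Can a certified algorithm compete with the best partition in a large family without being told which one it is?

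(Q2) Which property of the family determines the extra cost?

Our contributions are as follows. Below, $\mu_k$ is the mass of cell $k$ and $L=\ln(10/\delta)$.

**1.** For every family $\Pi$ whose unions of cells have VC dimension $d$, we obtain

$$\rho=O\Big(\inf_{\pi\in\Pi}\Big(\sum_k\mu_k\sqrt{v_k}\Big)^2+\epsilon\sqrt{1+d/L}\Big).\tag{2}$$

No benignness condition is needed, and no logarithmic factors are hidden. The case of one partition, where $d=K$, already improves (1).

**2.** We prove that the additive term in (2) is optimal for every family, in the whole range where it is below one.

**3.** We define the star rank $r\le d$ of a family. For every family with finite $d$ and all small $\epsilon$, the test sample complexity of tasks whose best partition has average variance at most $v$ is $\Theta(vL/\epsilon^2+\sqrt{L(L+r)}/\epsilon)$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the lower bounds, Section 5 gives the algorithms that attain them, and Section 6 concludes. All proofs are in the appendices.

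## 2 Related Work

**Certifiable evaluation.** The closest work is [1]. CELEUS [2] obtains anytime-valid intervals from surrogate scores and adaptive sampling. It proves near-parametric widths and identifies an oracle sampling rule. Related methods appear in [3, 4]. Our final estimator is the usual combination of a predictor and an importance-weighted residual, as in [2, 4, 5]. What we add is an optimal bound on the total cost when both the predictor and the weights must be learned.

**Stratified sampling.** The optimal allocation for known strata is due to Neyman [6]. For fixed strata, [7] studies the cost of learning this allocation and [8, 9] develop sequential inference. The one-stratum problem goes back to [10]. Strata have also been learned from data, within a fixed hierarchy under mean squared error [11] and among trees in an asymptotic analysis [12]. To our knowledge, the finite-sample cost of certified estimation against a general family of partitions has not been determined. Our lower bound combines rare Bernoulli losses, as in [7], with Bakhvalov's averaging method in its high-confidence form [13].

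**Learning theory.** To avoid a logarithmic loss, we use Hanneke's overlapping subsamples [14], which build on Simon [15]. An agnostic version for binary classification appears in [16]. We adapt the idea to learn a real-valued predictor and a sampling density jointly. The star rank is a multi-row version of the star number [17], and its arrays are finite analogues of Shelah's ict-patterns [18]. We use it through Erdős's box argument [19] and the fingerprint idea of the container method [20].

## 3 Problem Formulation

Let $Z=\ell(f(X),Y)\in[0,1]$ be the loss of a possibly random model $f$. The input $X\in\mathcal X$ includes everything visible before the model is run. A *task* is a law of $(X,Z)$, and the target is $R=\mathbb EZ$.

We first take the input distribution $P_X$ to be known and finitely supported, as it is for a benchmark. One *evaluation* selects $x$ in the support and returns an independent draw of $Z$ given $X=x$. Corollary 5.2 covers an IID dataset from an arbitrary unknown distribution.

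Throughout, $0<\epsilon\le1/12$, $0<\delta\le1/4$ and $L=\ln(10/\delta)$. The constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, are universal.

**Definition 3.1 (Valid and certified algorithms).** An algorithm makes $N$ adaptive evaluations and returns $\hat R$. It is *valid* if $\mathbb P(|\hat R-R|>\epsilon)\le\delta$ on every task. Following [1], it is *$(n,\epsilon,\delta)$-certified* on a task if

$$\mathbb P(N>n\text{ or }|\hat R-R|>\epsilon)\le\delta.$$

A valid algorithm must remain correct even when no partition helps.

Let $\Pi$ be a nonempty family of finite partitions of $\mathcal X$. For $\pi=\{A_1,\dots,A_K\}$, put $\mu_k=P_X(A_k)$ and $v_k=\operatorname{var}(Z\mid X\in A_k)$. Define

$$S_\Pi=\inf_{\pi\in\Pi}\sum_k\mu_k\sqrt{v_k},\qquad V_\Pi=\inf_{\pi\in\Pi}\sum_k\mu_kv_k .$$

Thus $S_\Pi^2\le V_\Pi$ are the best variances under Neyman and proportional allocation, respectively. Both infima are attained when the support is finite.

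**Definition 3.2 (Dimension and star rank).** Let $\mathcal U$ consist of all sets that are unions of cells of a single partition in $\Pi$. The *dimension* $d$ of $\Pi$ is the VC dimension of $\mathcal U$.

Arrange $kw$ distinct inputs in $k$ rows of length $w$. A *transversal* takes one input from each row. The arrangement is a *$(k,w)$-array* if every transversal is the intersection of the arrangement with some $U\in\mathcal U$. The *star rank* $r$ is the supremum of the $k\ge0$ for which $(k,w)$-arrays exist for all $w$.

An array satisfies $w^k\le(kw+1)^d$ by Sauer's lemma, so $r\le d$.

**Example 3.3.** The following values are verified in Appendix A.

| Family $\Pi$ | $d$ | $r$ |
|---|---|---|
| One partition with $K$ nonempty cells | $K$ | $0$ |
| $K$ subjects, each cut at any threshold of a real score | $2K$ | $0$ |
| At most $K$ intervals of a real score | $K$ | $\ge\lfloor (K-1)/2\rfloor$ |
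| Nearest-neighbor cells of two prototypes in $\mathbb R^{d_{\rm in}}$ | $d_{\rm in}+1$ | $\ge\lfloor d_{\rm in}/2\rfloor$ |
| Nearest-neighbor cells of at most $K$ prototypes, $K\ge2$ | $O(Kd_{\rm in}\ln K)$ | $\ge\lfloor d_{\rm in}/2\rfloor$ |

## 4 Intrinsic Limits of Learning the Partition

The following bounds hold for every family, including those with infinite $d$ or $r$. Their proofs use only zero-one losses.

**Theorem 4.1.** Consider any family $\Pi$ and any valid algorithm.

**(a)** Suppose the algorithm is $(\Lambda S_\Pi^2L/\epsilon^2+B,\epsilon,\delta)$-certified on every task, where $\Lambda\ge1$ and $B$ do not depend on the task. Then

$$B\ge c\Big(\frac L\epsilon+\min\Big\{\frac1\epsilon\sqrt{\frac{dL}{\Lambda}},\ \frac{L}{\Lambda\epsilon^2}\Big\}\Big).$$

**(b)** Let $0\le v\le1/4$. If the algorithm is $(n,\epsilon,\delta)$-certified on every task with $V_\Pi\le v$, then

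$$n\ge c\Big(\frac{vL}{\epsilon^2}+\frac L\epsilon+\min\Big\{\frac{\sqrt{rL}}\epsilon,\ \frac L{\epsilon^2}\Big\}\Big).$$

Part (a) bounds the price of staying within a constant factor of the best Neyman cost. Part (b) shows that a price can remain even when some partition explains the loss perfectly.

## 5 Sample-Efficient Evaluation via Learned Partitions

Our main result attains the bound in Theorem 4.1(a) with a universal $\Lambda$.

**Theorem 5.1.** Let $\Pi$ have dimension $d<\infty$. There is a valid algorithm that never makes more than $CL/\epsilon^2$ evaluations and is $(n',\epsilon,\delta)$-certified on every task, with

$$n'=C\Big(\frac{S_\Pi^2L}{\epsilon^2}+\frac{\sqrt{L(L+d)}}{\epsilon}\Big).\tag{3}$$

For nested families $\Pi_1\subseteq\Pi_2\subseteq\cdots$, one algorithm attains the infimum of their bounds (3).

The last statement means that the number of cells or prototypes need not be chosen in advance. We next transfer the result to the setting of [1].

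**Corollary 5.2.** Let $D_n$ be an IID dataset from an arbitrary unknown $P_{XY}$, and let $R$ and $S_\Pi$ be the population quantities. Using evaluations on $D_n$ only:

**(a)** If $n\ge2L/\epsilon^2$, a valid algorithm is $(n',\epsilon,\delta)$-certified with $n'$ as in (3). Hence $\rho=n'/n$ satisfies (2).

**(b)** An algorithm that is not given $\epsilon$ can output a sequence of intervals with the following property. With probability at least $1-\delta$, all of them contain $R$, and for every $\epsilon$ with $n\ge2L/\epsilon^2$, the radius falls to $\epsilon$ within the budget (3), with $L+\ln\ln(1/\epsilon)$ in place of $L$.

For the weaker benchmark $V_\Pi$, the star rank replaces the dimension.

**Theorem 5.3.** Let $d<\infty$. There is $\epsilon_0(\Pi)>0$ such that, for all $\epsilon\le\epsilon_0(\Pi)$ and all $\delta\le 1/4$, some valid algorithm is $(n',\epsilon,\delta)$-certified on every task, with

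$$n'=C\Big(\frac{V_\Pi L}{\epsilon^2}+\frac{\sqrt{L(L+r)}}\epsilon\Big).$$

By Theorem 4.1(b), the minimax test sample complexity over tasks with $V_\Pi\le v\le 1/4$ is therefore $\Theta(vL/\epsilon^2+\sqrt{L(L+r)}/\epsilon)$.

**Illustration.** We first compare with (1), and then consider learned partitions.

**Example 5.4 (A given partition).** For $\Pi=\{\pi\}$, bound (2) gives $\rho=O(S_\Pi^2+\epsilon\sqrt K)$. Since $S_\Pi^2\le\max_kv_k$ and $\epsilon\sqrt K\le K\epsilon^{2/3}$, this implies (1) without its factor $\ln(K+1)$. For equal masses, $S_\Pi^2\le K^{-1}\sum_kv_k$, so the variance term improves by a factor of at least $K\ln(K+1)$.

**Example 5.5 (Learned cuts).** The interval and two-prototype families satisfy $d\le2r+2$. By Theorems 4.1(b) and 5.1, their minimax test sample complexity over tasks with $S_\Pi^2\le v\le 1/4$ is

$$\Theta\Big(\min\Big\{\frac L{\epsilon^2},\ \frac{vL}{\epsilon^2}+\frac{\sqrt{L(L+d)}}\epsilon\Big\}\Big)$$

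throughout our range of $\epsilon$ and $\delta$. In contrast, learning one threshold per subject has $r=0$. It adds nothing to the order of the cost in Theorem 5.3, however many subjects there are.

**Learning and checking a plan.** A *plan* is a pair $\phi=(g,q)$, where $g:\mathcal X\to[0,1]$ predicts the loss and $q\ge1$ is a sampling intensity with $\mathbb Eq(X)\le2$. It is a *$\Pi$-plan* if $g$ and $q$ are both constant on the cells of one partition in $\Pi$. Define

$$\Delta_\phi(x,z)=\frac{|z-g(x)|}{\sqrt{q(x)}}\in[0,1],\qquad \operatorname{risk}(\phi)=\mathbb E\,\Delta_\phi(X,Z)^2 .$$

To sample from a plan, put $\bar q=\mathbb Eq(X)$, draw $x$ from $qP_X/\bar q$, evaluate its loss $z$, and record $\xi=\bar q\,(z-g(x))/q(x)$. Then

$$|\xi|\le2,\qquad \mathbb E\xi=R-\mathbb Eg(X),\qquad \mathbb E\xi^2\le2\operatorname{risk}(\phi).\tag{4}$$

Algorithm 1 doubles its budget until a plan passes a check on fresh data. It uses $C_1=9C_0+68$, where $C_0$ is the constant in Lemma B.6.

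> **Algorithm 1: Certified evaluation with a planner**
>
> For $\theta^2=\epsilon,2\epsilon,4\epsilon,\dots$ while $\theta\le1$, set $m=\lceil\theta^2L/\epsilon^2\rceil$ and do the following.
>
> 1. Obtain a plan $(g,q)$ from the planner, using $O(m)$ fresh evaluations.
> 2. Draw $m$ copies of $\xi$. Accept the plan if the average of $\xi^2$ is at most $4C_1\theta^2$.
> 3. On acceptance, draw $\lceil17C_1m\rceil$ new copies. Return their average plus $\mathbb Eg(X)$.
>
> If no plan is accepted, return the average of $\lceil L/\epsilon^2\rceil$ IID losses.

The usual uniform-convergence analysis of a single fitted plan loses a logarithmic factor. Algorithm 2 avoids this by combining plans fitted to overlapping data.

> **Algorithm 2: Learning a plan**
>
> The input is $\theta\in(0,1]$ and a set $\mathcal F$, consisting either of all $\Pi$-plans or of those with $q\equiv1$.
>
> 1. Let $h$ be the least positive integer with $2^{2^h}\ge1/\theta$. Put $\theta_j=2^j\theta$ and $t_j=L+3j$.
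> 2. For $j=1,\dots,h$, draw three independent blocks $T_{j,1},T_{j,2},T_{j,3}$. Each has $\lceil(d+t_j)/\theta_j^2\rceil$ IID copies of $(X,Z)$. A plan *fits* $T_{j,i}$ if the average of $\Delta_\phi^2$ on it is at most $3\theta_j^2$.
> 3. For each word $a\in\{1,2,3\}^h$, choose $\phi_a=(g_a,q_a)\in\mathcal F$ that fits every $T_{j,i}$ with $i\ne a_j$. The choice depends on those blocks only. Use a fixed default if no plan fits.
> 4. Return the pointwise median of the $g_a$ and the pointwise mean of the $q_a$.

On the finite support of $P_X$, the set $\mathcal F$ is compact, so Step 3 may take the lexicographically first solution.

## 6 Conclusion and Further Discussions

A good partition does not have to be known for certified evaluation to benefit from it. The price of finding one is set by the VC dimension under the Neyman benchmark and, for small $\epsilon$, by the star rank under the proportional benchmark.

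Three questions remain. First, our results concern evaluation counts only. The constants are large, fitting a plan may be computationally hard, and we report no experiments. Second, the threshold $\epsilon_0(\Pi)$ in Theorem 5.3 can be very small. Third, when $r\ll d$, we have found the optimal additive price but not the minimax cost at each fixed value of $S_\Pi$.

## Appendix A. Deferred Proofs

**Notation.** For a function $\varphi$ of $(x,z)$, possibly built from earlier data, $P\varphi$ denotes its expectation at a fresh draw of $(X,Z)$. We put $\|\varphi\|^2=P\varphi^2$ and write $P_T\varphi$ for its average over a sample $T$.

### Proof of Theorem 4.1

Consider a task with a single input and a Bernoulli($p$) loss, where $p\le1/2$ and $p(1-p)=v$. It has $S_\Pi^2=V_\Pi=v$. Let $p'=p+3\epsilon$, so that $v+\epsilon\le p'\le3/4$. Then

$$\mathrm{kl}(p,p')\le\frac{9\epsilon^2}{p'(1-p')}\le\frac{36\epsilon^2}{v+\epsilon}.$$

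Suppose a valid algorithm is $(n,\epsilon,\delta)$-certified on this task. The event $\{N\le n,\ |\hat R-p|\le\epsilon\}$ has probability at least $1-\delta$ under $p$ and at most $\delta$ under $p'$. Data processing gives $n\,\mathrm{kl}(p,p')\ge\mathrm{kl}(1-\delta,\delta)\ge cL$. Hence

$$n\ge c\,(vL/\epsilon^2+L/\epsilon).\tag{5}$$

**(a)** Taking $v=0$ gives $B\ge cL/\epsilon$. For a large universal $C_2$, put

$$w=\lceil C_2\Lambda\rceil,\qquad \kappa=\min\Big\{\frac d{w+1},\frac L{(17\epsilon w)^2}\Big\},\qquad k=\lfloor\kappa\rfloor .$$

It remains to show $B\ge c\sqrt{\kappa L}/\epsilon$. If $k<16L$, this follows from $B\ge cL/\epsilon$.

Otherwise, a shattered set provides a $(k,w+1)$-array. Apply Lemma B.8 with $p=17\epsilon w\sqrt{k/L}\le1$. Its tasks satisfy

$$\frac{\Lambda S_\Pi^2L}{\epsilon^2}\le\frac{\Lambda pL}{w^2\epsilon^2}\le\frac{17}{C_2}\frac{\sqrt{kL}}\epsilon .$$

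The lemma requires a budget of at least $c_0kw/p=c_0\sqrt{kL}/(17\epsilon)$. For $C_2\ge578/c_0$, the term $B$ must supply at least half of this.

**(b)** By (5), it remains to show $n\ge c\sqrt{\kappa L}/\epsilon$ for $\kappa=\min\{r,L/(17\epsilon)^2\}$. As before, we may assume $k=\lfloor\kappa\rfloor\ge16L$. Apply Lemma B.8 with $p=1$ and $w=\lfloor\sqrt{L/k}/(17\epsilon)\rfloor\ge1$. Its tasks have $V_\Pi=0$, so $n\ge c_0kw\ge c_0\sqrt{kL}/(34\epsilon)$. ∎

### Proof of Theorem 5.1

Take a partition attaining $S_\Pi$. Let $g(x)$ and $\sigma(x)$ be the mean and standard deviation of the loss in the cell of $x$. Put $q=1+\sigma/S_\Pi$, or $q\equiv1$ if $S_\Pi=0$. This is a $\Pi$-plan with

$$\operatorname{risk}(g,q)=P(\sigma^2/q)\le S_\Pi^2.$$

Use the following planner in Algorithm 1. If $d\le m\theta^2$, run Algorithm 2 on all $\Pi$-plans. Otherwise return a fixed plan. Since $m\theta^2\ge L$ in every round, Lemma B.6 bounds the planner's cost by $O(m)$.

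Put $\theta_*^2=\max\{S_\Pi^2,\epsilon\sqrt{d/L}\}$. If $\theta\ge\theta_*$, then $m\theta^2\ge\theta^4L/\epsilon^2\ge d$. By Lemma B.6, the planner then returns a plan of risk at most $C_0\theta^2$ with probability at least $1-e^{-L}$. Lemma B.4 gives (3).

For nested families, use in each round the union of those $\Pi_j$ whose dimension is at most $m\theta^2$, if there are any. By nesting, this union also has dimension at most $m\theta^2$. The argument above then applies to every $j$. ∎

### Proof of Corollary 5.2

Let $\hat P$ be the task that picks a uniform point of $D_n$ and runs the model on it. Its input distribution is known and finitely supported. By Hoeffding's inequality, its mean is within $\sqrt{L/(2n)}\le\epsilon/2$ of $R$, except with probability $2e^{-L}$.

Put $\theta=S_\Pi+\sqrt{L/n}\le1$. Fix a partition with $\sum_k\mu_k\sqrt{v_k}\le\theta$. Define $g$ and $\sigma$ from its population means and variances, and let $q=1+\sigma/\theta$. Then $P\sigma\le\theta$ and $P[(Z-g)^2/q]\le\theta^2$.

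The corresponding expectations under $\hat P$ are averages of $n$ IID variables in $[0,1]$. By Lemma B.1, except with probability $2e^{-L}$,

$$\hat Pq\le4,\qquad\hat P[(Z-g)^2/q]\le3\theta^2.$$

Cauchy–Schwarz over the cells now gives

$$S_\Pi(\hat P)^2\le12\theta^2\le24S_\Pi^2+12\epsilon^2.$$

These exceptional events do not depend on $\epsilon$, and their total probability is below $\delta/2$.

For (a), apply Theorem 5.1 to $\hat P$ with parameters $(\epsilon/2,\delta/2)$.

For (b), apply it successively with $(2^{-j-3},\delta/(4j^2))$ for $j\ge1$. After run $j$, report the radius $2^{-j-3}+\sqrt{L/(2n)}$. The failure probabilities sum to less than $\delta/2$. The bounds (3) at least double from one run to the next, so their sum is at most twice the last one. Radius $\epsilon$ is reached by the first $j$ with $2^{-j-3}\le\epsilon/2$. There $\ln(40j^2/\delta)=O(L+\ln\ln(1/\epsilon))$. ∎

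### Proof of Theorem 5.3

We construct a planner for Lemma B.4 with $\theta_*^2=\max\{V_\Pi,\epsilon\sqrt{r/L}\}$. Every round has $m\theta^2\ge L$ and $m\ge1/\epsilon$, and the cost bounds below hold in every round. For the risk bounds assume $\theta\ge\theta_*$, so that $V_\Pi\le\theta^2$ and $m\theta^2\ge r$. Let $g^*$ be the cell-mean function of a partition attaining $V_\Pi$.

By *regression at level $\vartheta$* we mean Algorithm 2 with input $\vartheta$ and $q\equiv1$. It costs $O((d+L)/\vartheta^2)$. If $V_\Pi\le\vartheta^2$, it returns $g$ with $P(Z-g)^2\le C_0\vartheta^2$, except with probability $e^{-L}$.

If $m\theta^2\ge d$, regression at level $\theta$ is the required planner. Assume from now on that $L\le m\theta^2<d$. Choose $\eta>0$ with

$$2(d+1)(9C_0d^3+1)^r\eta\le1/d .$$

Take $\alpha\le1$ from Lemma B.7 and set $\epsilon_0=\alpha/(16C_0d^3)$. Then $16C_0d^3/m\le\alpha$. Also $\epsilon_0\le1/d$, so the minimum in Theorem 4.1(b) equals $\sqrt{rL}/\epsilon$.

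**Step 1: a coarse predictor.** Run regression at level $\sqrt{d/m}$, at cost $O(m)$. Except with probability $e^{-L}$, it returns $g_0$ with

$$P(Z-g_0)^2\le C_0d/m,\qquad\text{and hence}\qquad P(g^*-g_0)^2\le4C_0d/m .$$

Condition on such a $g_0$. Let $\beta=1/d$, and let $g_1$ be $g_0$ rounded to the nearest point of the grid $\{0,\beta,\dots,1\}$. For each grid point $u$, define

$$G_u^+=\{g_1\le u-\beta\},\quad F_u^+=G_u^+\cap\{g^*>u\},\quad H_u^+=\{X\in G_u^+,\ Z>u\},$$

$$G_u^-=\{g_1\ge u+\beta\},\quad F_u^-=G_u^-\cap\{g^*<u\},\quad H_u^-=\{X\in G_u^-,\ Z<u\}.$$

On $F_u^\pm$ we have $|g^*-g_0|\ge\beta/2$. Markov's inequality gives $P_X(F_u^\pm)\le16C_0d^3/m\le\alpha$. Likewise, the union of all the events $H_u^\pm$ has probability at most $4C_0d^3/m$.

**Step 2: locating large errors.** Draw $m$ fresh copies of $(X,Z)$. Apply Lemma B.7 to each of the $2(d+1)$ pairs $(G_u^\pm,H_u^\pm)$, and let $\Gamma$ be the union of the resulting sets. Except with probability $e^{-L}$, at most $8C_0d^3+L\le9C_0d^3$ draws fall in $\bigcup H_u^\pm$. In that case $P_X(\Gamma)\le1/d$.

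Let $\bar p$ be the average of the $2(d+1)$ probabilities $P(H_u^\pm\cap\{X\in F_u^\pm\setminus\Gamma\})$. Lemma B.7 and Jensen's inequality give $\mathbb Ee^{m\bar p/2}\le e^r$. So, except with probability $e^{-L}$,

$$\bar p\le2(r+L)/m\le4\theta^2.$$

Let $\tilde Z$ be the projection of $Z$ onto $[g_1-\beta,g_1+\beta]$. When $Z>g_1+\beta$,

$$Z-\tilde Z\le|Z-g^*|+(\min\{Z,g^*\}-g_1-\beta)_+ .$$

The last term is at most $1$. It is also at most $\beta$ times the number of grid points $u\in[g_1+\beta,\min\{Z,g^*\})$. For each such $u$, the event $H_u^+$ holds and $X\in F_u^+$. The case $Z<g_1-\beta$ is symmetric. Therefore

$$(Z-\tilde Z)^2\le2(Z-g^*)^2+2\beta\sum_{u,\pm}\mathbf 1_{H_u^\pm}\mathbf 1\{X\in F_u^\pm\}.$$

Integrating outside $\Gamma$ gives

$$P[(Z-\tilde Z)^2\mathbf 1\{X\notin\Gamma\}]\le2\theta^2+8\bar p\le34\theta^2.\tag{6}$$

**Step 3: correcting small errors.** Consider the loss $Z'=(\tilde Z-g_1+\beta)/(2\beta)\in[0,1]$. Let $\Pi'$ consist of the partitions in $\Pi$ refined by the level sets of $g_1$. A shattered set has at most $d$ points in each level set, so $\Pi'$ has dimension at most $d(d+1)$.

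Project $g^*$ onto $[g_1-\beta,g_1+\beta]$ and rescale it in the same way. The result is constant on the cells of a partition in $\Pi'$. Projection is a contraction, so $V_{\Pi'}\le d^2\theta^2/4$ for the loss $Z'$.

Run regression for $(Z',\Pi')$ at level $d\theta$, which is at most $\sqrt{d^3/m}\le1$. This costs $O((d^2+L)/(d^2\theta^2))=O(m)$. Undoing the rescaling gives $g_2$ such that, except with probability $e^{-L}$,

$$P(\tilde Z-g_2)^2\le4C_0\theta^2.\tag{7}$$

**Step 4: the plan.** If $P_X(\Gamma)>1/d$, return a fixed plan. Otherwise put $q=1+d\,\mathbf 1_\Gamma$. Let $g=g_0$ on $\Gamma$, and let $g$ be $g_2$ clipped to $[0,1]$ elsewhere. By (6) and (7), with probability at least $1-4e^{-L}$,

$$\operatorname{risk}(g,q)\le\frac{C_0}{m}+68\theta^2+8C_0\theta^2\le C_1\theta^2 .$$

Lemma B.4 completes the proof. ∎

### Verification of Example 3.3

One partition shatters exactly the sets with at most one point per cell. Its class $\mathcal U$ is finite, so $r=0$.

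With one threshold per subject, two points per subject can be shattered. The middle of three points in a subject cannot be separated from both others. Hence $d=2K$, and no array has $w>2K$.

With $K$ intervals, $K$ points can be shattered, but $K+1$ points cannot be labeled alternately. Any $k$ points can be isolated using $2k+1$ intervals.

Two prototypes give halfspaces, of VC dimension $d_{\rm in}+1$. On the points $(t,t^2,\dots,t^{d_{\rm in}})$ with $t\in\mathbb N$, the halfspace $\prod_{i\in I}(t-i)^2<1/2$ isolates any set $I$ with $|I|\le d_{\rm in}/2$.

For $K$ prototypes, the cells of $s\ge d_{\rm in}$ inputs are determined by the signs of at most $sK^2$ quadratic polynomials in $Kd_{\rm in}$ variables. These have at most $(16esK/d_{\rm in})^{Kd_{\rm in}}$ sign patterns [24]. Each pattern gives at most $2^K$ unions of cells, so shattering forces $s=O(Kd_{\rm in}\ln K)$. ∎

## Appendix B. Technical Lemmas

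The first three lemmas are standard.

**Lemma B.1 (Chernoff and Bernstein inequalities [21]).** Let $W$ be a sum of independent $[0,1]$ variables with $\mathbb EW\le\mu$. For $t>0$,

$$\mathbb P(W>2\mu+t)\le e^{-t},\qquad\mathbb P(W>2\mu)\le e^{-\mu/3},\qquad\mathbb P(W\le\mathbb EW/2)\le e^{-\mathbb EW/8}.$$

If $n$ IID variables have variance at most $v$ and lie within $b$ of their mean, their average deviates by more than $\epsilon$ with probability at most $2\exp\{-n\epsilon^2/(2v+2b\epsilon/3)\}$.

**Lemma B.2 (Bousquet's inequality [22]).** Let $T$ be an IID sample, and let $W=\sup_\varphi(P-P_T)\varphi$ over a separable class of $[0,1]$-valued functions with variances at most $v$. With probability at least $1-e^{-t}$,

$$W\le2\mathbb EW+\sqrt{2vt/|T|}+2t/|T|.$$

**Lemma B.3 (Weighted VC bound).** For fixed inputs $x_i$, real numbers $a_i$ and independent uniform signs $s_i$,

$$\mathbb E\sup_{U\in\mathcal U}\sum_is_ia_i\mathbf 1_U(x_i)\le C\Big(d\sum_ia_i^2\Big)^{1/2}.$$

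This is Dudley's inequality combined with the VC covering bound [23, Theorems 8.1.3 and 8.3.18], applied to the probability measure with weights proportional to $a_i^2$.

**Lemma B.4 (Checking a plan).** Algorithm 1 is valid for any planner and makes $O(L/\epsilon^2)$ evaluations. Suppose that in each round with $\theta\ge\theta_*$, the planner returns a plan of risk at most $C_1\theta^2$ with conditional probability at least $1-4e^{-L}$. Then Algorithm 1 is $(n',\epsilon,\delta)$-certified with $n'=O(\theta_*^2L/\epsilon^2+L/\epsilon)$.

*Proof.* In the round with $\theta^2=2^i\epsilon$, we have $m\theta^2\ge4^iL$. Apply Lemma B.1 to $\xi^2/4\in[0,1]$. A plan with $\mathbb E\xi^2>8C_1\theta^2$ is accepted with probability at most $e^{-C_1m\theta^2/4}\le e^{-4^iL}$. These probabilities sum to at most $2e^{-L}$.

For any other accepted plan, (4) and Bernstein's inequality bound the error probability by

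$$2\exp\Big\{-\frac{17C_1m\epsilon^2}{16C_1\theta^2+2\epsilon}\Big\}\le2e^{-L},$$

since $\epsilon\le\theta^2$. Hoeffding's inequality gives the same bound for the fallback. Only one estimate is returned, so the total error probability is at most $4e^{-L}$.

By (4) and Lemma B.1, a plan of risk at most $C_1\theta^2$ is rejected with probability at most $e^{-C_1m\theta^2/6}\le e^{-L}$. Thus the algorithm stops by the first round with $\theta\ge\theta_*$, except with probability $5e^{-L}$. That round has $\theta^2\le\max\{\epsilon,2\theta_*^2\}$, and the budgets grow geometrically. If no such round exists, then $\theta_*^2>1/2$ and the bound $O(L/\epsilon^2)$ suffices. Finally, $9e^{-L}<\delta$. ∎

**Lemma B.5 (Correlation with a fixed function).** Fix a $[0,1]$-valued function $\psi$ of $(x,z)$ and numbers $\vartheta,t>0$. Let $T$ be an IID sample with $|T|\ge(d+t)/\vartheta^2$. With probability at least $1-2e^{-t}$, every $\Pi$-plan with $P_T\Delta_\phi^2\le3\vartheta^2$ satisfies

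$$P(\psi\Delta_\phi)\le C\vartheta(\|\psi\|+\vartheta).$$

*Proof.* For a $\Pi$-plan $\phi=(g,q)$, the sets

$$U_{u,\tau}=\{g>u,\ q^{-1/2}>\tau\},\qquad U'_{u,\tau}=\{g\le u,\ q^{-1/2}>\tau\}$$

belong to $\mathcal U$. Moreover,

$$\Delta_\phi(x,z)=\int_0^1\!\!\int_0^1\Big[\mathbf 1\{z\le u\}\mathbf 1_{U_{u,\tau}}(x)+\mathbf 1\{z>u\}\mathbf 1_{U'_{u,\tau}}(x)\Big]\,du\,d\tau .$$

Let $W=\sup_\phi(P-P_T)(\psi\Delta_\phi)$. Symmetrize and move the supremum inside the integral. Apply Lemma B.3 with the weights $\psi(x_i,z_i)\mathbf 1\{z_i\le u\}$, and again with $\psi(x_i,z_i)\mathbf 1\{z_i>u\}$. With Jensen's inequality, this gives

$$\mathbb EW\le C\|\psi\|\sqrt{d/|T|}\le C\vartheta\|\psi\|.$$

Each $\psi\Delta_\phi$ has variance at most $\|\psi\|^2$. So Lemma B.2 gives $W\le C\vartheta(\|\psi\|+\vartheta)$, except with probability $e^{-t}$.

By Lemma B.1, $P_T\psi^2\le2\|\psi\|^2+\vartheta^2$, except with probability $e^{-t}$. For the plans in the statement, Cauchy–Schwarz then gives $P_T(\psi\Delta_\phi)\le\sqrt3\,\vartheta(\sqrt2\|\psi\|+\vartheta)$. Adding the bound on $W$ proves the claim. ∎

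**Lemma B.6 (Learning a plan).** Algorithm 2 makes $O((d+L)/\theta^2)$ evaluations and returns a plan. If some $\phi^*\in\mathcal F$ has risk at most $\theta^2$, then with probability at least $1-e^{-L}$ the output has risk at most $C_0\theta^2$, where $C_0\ge1$ is universal.

*Proof.* The cost is at most $3h+3\theta^{-2}\sum_{j\ge1}4^{-j}(d+L+3j)$, and $h=O(1/\theta)$. The constraints on $q$ are preserved by averaging, so the output $\phi=(g,q)$ is a plan.

For a word $b$ of length at most $h$, let $\mathcal L_b$ be the set of words of length $h$ that extend it. Let $\psi_b(x,z)$ be the largest $y$ such that $\Delta_{\phi_a}(x,z)\ge y$ for at least $3/8$ of the words $a\in\mathcal L_b$.

*Reduction to the empty word.* Fix $(x,z)$. At least half of all words satisfy $|z-g_a(x)|\ge|z-g(x)|$. At most $1/8$ satisfy $q_a(x)>8q(x)$. Hence $\Delta_\phi\le\sqrt8\,\psi_\emptyset$, and

$$\operatorname{risk}(\phi)\le8\|\psi_\emptyset\|^2.\tag{8}$$

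*A pointwise recursion.* Let $b$ have length $j-1<h$, and put $y=\psi_b(x,z)$. Some child $bi$ has $\psi_{bi}(x,z)\ge y$. This child contains one third of $\mathcal L_b$. So at least a fraction $3/8-1/3=1/24$ of $\mathcal L_b$ lies outside it and satisfies $\Delta_{\phi_a}(x,z)\ge y$. Therefore

$$\psi_b^2\le\frac{24}{|\mathcal L_b|}\sum_{i=1}^3\ \sum_{a\in\mathcal L_b\setminus\mathcal L_{bi}}\psi_{bi}\,\Delta_{\phi_a}.\tag{9}$$

*The good event.* The function $\psi_{bi}$ does not depend on the block $T_{j,i}$. Conditionally on the other blocks, Lemma B.5 therefore applies to $(\psi_{bi},T_{j,i},\theta_j,t_j)$. Also, $\phi^*$ fits $T_{j,i}$ except with probability $e^{-t_j}$, by Lemma B.1. All these events hold together except with probability

$$\sum_{j\ge1}(2\cdot3^j+3)e^{-L-3j}\le e^{-L}.$$

On this event no default is used. Every $a\in\mathcal L_b\setminus\mathcal L_{bi}$ has $a_j\ne i$, so $\phi_a$ fits $T_{j,i}$. Integrating (9) gives

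$$\|\psi_b\|^2\le C\theta_j\big(\max_i\|\psi_{bi}\|+\theta_j\big).$$

*Solving the recursion.* Put $y_j=\max\{1,\max_{|b|=j}\|\psi_b\|/\theta_j\}$ for $0\le j\le h$. Since $\theta_j=2\theta_{j-1}$, we have $y_{j-1}^2\le C'y_j$ for a universal $C'\ge1$. Since $y_h\le1/\theta\le2^{2^h}$,

$$y_0/C'\le(y_h/C')^{2^{-h}}\le2.$$

Thus $\|\psi_\emptyset\|\le2C'\theta$, and (8) proves the lemma. ∎

**Lemma B.7 (Covering a small set).** Let $r<\infty$ and $\eta\in(0,1)$. There is $\alpha\in(0,1]$, depending only on $\Pi$ and $\eta$, with the following property.

Fix $G\subseteq\mathcal X$ and an event $H$ determined by $(X,Z)$. Draw $m$ IID copies of $(X,Z)$, and let $M$ be the set of inputs of the draws in $H$. From $P_X$, $G$ and $M$, one can construct a set $\Gamma$ with $P_X(\Gamma)\le(|M|+1)^r\eta$ such that

$$\mathbb E\exp\Big\{\frac m2P\big(H\cap\{X\in F\setminus\Gamma\}\big)\Big\}\le e^r$$

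for every fixed $F=U\cap G$ with $U\in\mathcal U$ and $P_X(F)\le\alpha$.

*Proof.* Put $k=r+1$, and choose $w\ge2$ such that no $(k,w)$-array exists. Choose $\alpha$ with $kw^{k+1}\alpha<\eta^{kw^k}$. Call the sets $F$ in the statement *small*. Let $E$ be the set of $k$-tuples contained in some small set, and fix one such set as the witness of each tuple in $E$.

*The set $E$ has small measure.* Fill a $k\times w$ table with IID inputs. All its transversals lie in $E$ with probability at least $P_X^k(E)^{w^k}$. To see this, enlarge the rows from one entry to $w$ entries, one row at a time. Each enlargement raises the conditional probability given the other rows to the power $w$, and Jensen's inequality applies.

An entry outside a given transversal is independent of that transversal. So the probability that the witness of some transversal contains an entry outside that transversal is at most $kw^{k+1}\alpha$.

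Suppose all transversals lie in $E$ and no witness contains an outside entry. Then every entry lies in $G$. The entries are distinct, because any two positions are separated by a transversal. The table is thus a $(k,w)$-array, which is impossible. It follows that $P_X^k(E)^{w^k}\le kw^{k+1}\alpha$, so $P_X^k(E)<\eta^k$.

*Construction.* For a tuple $\mathbf t$ of length $j\le k$, let $\lambda(\mathbf t)$ be the probability that $k-j$ IID inputs complete it to a member of $E$. Call $\mathbf t$ *thin* if $\lambda(\mathbf t)<\eta^{k-j}$. The empty tuple is thin, and no member of $E$ is thin. For a thin tuple of length at most $r$, put

$$\Gamma(\mathbf t)=\{x:(\mathbf t,x)\text{ is not thin}\}.$$

Markov's inequality gives $P_X(\Gamma(\mathbf t))<\eta$. Let $\Gamma$ be the union of these sets over all such tuples with entries in $M$. There are at most $(|M|+1)^r$ of them.

*Coverage.* Fix a small $F$ and scan the draws in order, starting with $\mathbf t$ empty. Append the current input to $\mathbf t$ whenever the draw lies in $H$ and its input lies in $F\setminus\Gamma(\mathbf t)$. The tuple stays thin and stays inside $F$. Since $F^k\subseteq E$, at most $r$ inputs are appended.

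Let $I_i$ indicate an append at draw $i$, and let $p_i$ be its conditional probability given the past. Since $1-(1-e^{-1})p_i\le e^{-p_i/2}$,

$$\mathbb E\exp\Big\{\sum_i(p_i/2-I_i)\Big\}\le1.$$

Every set $\Gamma(\mathbf t)$ used in the scan lies in $\Gamma$. Hence $p_i\ge P(H\cap\{X\in F\setminus\Gamma\})$ for all $i$. Together with $\sum_iI_i\le r$, this proves the claim. ∎

**Lemma B.8 (Hidden losses).** Suppose a $(k,w+1)$-array exists, with $w\ge1$ and $k\ge16L$, and let $17\epsilon w\sqrt{k/L}\le p\le1$. There is a set of tasks satisfying

$$S_\Pi^2\le p(1-p)/w^2,\qquad V_\Pi\le p(1-p)/w,$$

such that any algorithm that is $(n,\epsilon,\delta)$-certified on all of them has $n\ge c_0kw/p$. Here $c_0>0$ is universal.

*Proof.* Let $P_X$ be uniform on the first $w$ columns. Mark one input in each row, independently across rows. With probability $1/2$ mark the last input and call the row *empty*. Otherwise mark a uniform input among the first $w$. Marked inputs have Bernoulli($p$) loss, and all others have loss zero.

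The marked inputs form a transversal, so some partition in $\Pi$ separates them from the others. Their total mass is at most $1/w$, which gives the stated bounds on $S_\Pi$ and $V_\Pi$. The target $R$ equals $p/(kw)$ times the number of nonempty rows.

*Many rows remain uncertain.* Consider an estimator making at most $kw/(8p)$ evaluations, and condition on its internal randomness. The likelihood of its transcript factors over rows, so the rows are independent under the posterior.

Call a row *uncertain* if it received at most $w/(2p)$ evaluations, all with loss zero. At most $k/4$ rows receive more evaluations than this. With probability at least $1/2$, at least $k/2$ rows are empty, and then at least $k/4$ rows are uncertain.

If the inputs of an uncertain row were evaluated $n_1,\dots,n_w$ times, the likelihood ratio of nonempty to empty is

$$\frac1w\sum_j(1-p)^{n_j}\in\Big[1-\frac pw\sum_jn_j,\ 1\Big]\subseteq[1/2,1].$$

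Its posterior probability of being nonempty therefore lies in $[1/3,1/2]$.

*The posterior is spread out.* Fix a transcript with at least $k/4$ uncertain rows. Represent the indicator that such a row is nonempty as the product of a Bernoulli variable of mean at least $2/3$ and an independent fair bit. By Markov's inequality, with probability at least $1/3$, at least half of the first factors equal one. Condition on everything except the corresponding $s\ge k/8$ fair bits.

Split these bits into $\lceil L\rceil$ groups, each of size at least $s/(2\lceil L\rceil)$. By the Paley–Zygmund inequality and symmetry, a sum of $j$ fair bits exceeds its mean by at least $\sqrt j/4$ with probability at least $3/32$. So, with probability at least $(3/32)^{\lceil L\rceil}$, the total exceeds its mean by at least

$$\sqrt{s\lceil L\rceil/32}\ge\sqrt{kL}/16 .$$

The same holds below the mean. Each deviation moves $R$ by at least $p\sqrt{kL}/(16kw)>\epsilon$, so any estimate fails on one of the two events. The average error probability is thus at least $\frac16(3/32)^{\lceil L\rceil}\ge e^{-7L}$.

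*Conclusion.* Truncate a certified algorithm after $n$ evaluations, and take the median of an odd number $b$ of independent runs. On each of our tasks, its error probability is at most $(4\delta(1-\delta))^{b/2}$. Since $4\delta(1-\delta)\le\min\{3/4,40e^{-L}\}$, this is below $e^{-7L}$ for a universal $b$. Hence $bn>kw/(8p)$. ∎
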